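# ON CHOOSING THE SMOOTHING PARAMETER OF A PENALIZED LIKELIHOOD DENSITY ESTIMATOR BY ITS LAGRANGE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

Klonias (1984) proposed choosing the bandwidth of a maximum penalized likelihood estimator (MPLE) by maximizing the multiplier $\lambda$ of the constraint $\int f=1$, and left the rule for further study. The rule is analyzed here for the penalties $\int|\nabla^s f^{1/2}|^2$ on $\mathbb R^p$, with integer $s>p/2$. It is strongly consistent in Hellinger distance for every density, even if the data are rounded to an unknown grid of vanishing mesh. On sufficiently large classes defined by a moment bound and a nonnegative approximation order $\beta\le s$ for $f^{1/2}$, its maximal squared Hellinger risk has the exact order $\epsilon_n^{2\beta/(\beta+s)}$, where $\epsilon_n$ is the minimax rate. When the penalty is finite at $f$ and $\{f>0\}$ has finite volume, the exact asymptotics of the bandwidth are found, and an explicit multiple of $1-\lambda/n$ is a ratio-consistent estimate of the loss. Finally, a safeguarded rule, containing one sufficiently large constant, satisfies an oracle inequality for every density and sample size and attains $\epsilon_n$ on all these classes.

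*AMS subject classifications.* Primary 62G07, 62G20; secondary 65J20.

*Key words and phrases.* Maximum penalized likelihood, data based smoothing parameter, universal consistency, Hellinger distance, oracle inequality.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent, with law $F$ and density $f=v^2$ on $\mathbb R^p$, where $v\ge0$. Let $F_n$ be their empirical measure. We write $Q\psi=\int\psi\,dQ$, and $d(f,g)=\|f^{1/2}-g^{1/2}\|_2$ for the Hellinger distance. Fix an integer $s>p/2$. Let $H$ be the Sobolev space of order $s$, with elements taken continuous, and put
$$|u|_j^2=\int|\nabla^ju|^2=(2\pi)^{-p}\int|\omega|^{2j}|\tilde u(\omega)|^2d\omega,\qquad \Phi_h(u)=h^{2s}|u|_s^2,$$
where $\tilde u$ is the Fourier transform. For $h>0$ let $u_h$ solve
$$\max\{2F_n\log u-\|u\|_2^2-\Phi_h(u):\ u\in H,\ u(X_i)>0,\ i=1,\dots,n\}.\tag{1.1}$$
The MPLE of $f$ is $f_h=u_h^2/\|u_h\|_2^2$. For $p=1$ and $s=1,2$ these are the first estimator of Good and Gaskins (1971) and their second without its first derivative term. Existence and uniqueness are shown in DeMontricher, Tapia and Thompson (1975) and Klonias (1984).

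By (3.2) of the latter paper, the multiplier that normalizes the MPLE is $\lambda(h)=n\|u_h\|_2^2$. Section 5 of that paper suggests maximizing $\lambda(h)$ subject to $\lambda(h)\le n$, and gives two numerical examples. For our penalties the side condition is automatic, since
$$\Psi(h):=1-\lambda(h)/n=\Phi_h(u_h).\tag{1.2}$$
Accordingly, $\hat h$ will denote any measurable bandwidth with
$$\Psi(\hat h)\le\inf_{h>0}\Psi(h)+n^{-1}.\tag{1.3}$$
The criterion involves no pilot estimate, deleted observations, variance formula or tuning constant. We know of no earlier proof that the rule is consistent.

For deterministic bandwidths, Eggermont and LaRiccia (1999) obtained optimal rates when $s=p=1$. Kozdoba, Perets and Mannor (2023) proved consistency on $\mathbb R^p$ for compactly supported $v\in H$. Holy (1997) proposed a closely related rule of minimum sensitivity for $s=p=1$.

Among other selectors, least squares cross-validation is asymptotically optimal in $L_2$ for bounded densities (Stone, 1984). It can fail for unbounded densities (Devroye, 1989) and for rounded data (Silverman, 1986). Likelihood cross-validation can fail because of the tails (Schuster and Gregory, 1981). Oracle inequalities valid for every density can be obtained by splitting the sample; see Devroye and Lugosi (1996), Birgé (2006), and Birgé, Magalhães and Massart (2015).

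The nearest relatives of (1.3) are the rules for linear inverse problems that do not use the noise level, such as that of Hanke and Raus (1996). They cannot converge under arbitrary deterministic noise (Bakushinskii, 1984), and positive results require conditions on the noise or the signal; see Bauer and Reiß (2008). We show that sampling supplies the required condition on the noise, whatever the density. With high probability, $n-\lambda(h)$ exceeds a fixed multiple of the number of occupied cubes of side about $h$, simultaneously for all $h$ at which that number is large. It follows that $\Psi$ bounds the stochastic error of the MPLE. On the other hand, $\Psi(h)$ is insensitive to features of $f$ much finer than $h$, and we determine exactly what this costs.

Section 2 contains deterministic properties of $\Psi$, and Section 3 the probability bounds. In Section 4 we prove consistency for every density and find the maximal risk on smoothness classes. In Section 5 we find the asymptotic bandwidth and loss when $v\in H$ and $\{v>0\}$ has finite volume. In Section 6 we remove the loss of adaptivity by a safeguard of the type of Goldenshluger and Lepski (2011), with $\Psi$ in place of their variance majorant. We do not treat vector bandwidths or the Gaussian-based kernels of Klonias's numerical examples.

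Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless otherwise indicated they depend only on $s$ and $p$.

## 2. On the criterion as a function of the bandwidth.

In this section $F_n$ is replaced in (1.1) by an arbitrary probability measure $Q$ with finite support.

Let $\Phi_h(\cdot,\cdot)$ be the bilinear form of $\Phi_h$, and put $\langle u,\eta\rangle_h=\int u\eta+\Phi_h(u,\eta)$. With this inner product $H$ has the reproducing kernel $h^{-p}k((x-y)/h)$, where $\tilde k(\omega)=(1+|\omega|^{2s})^{-1}$. We have
$$\|\eta\|_\infty^2\le k(0)h^{-p}\|\eta\|_h^2,\qquad h^j|\eta|_j\le\|\eta\|_h\quad(0\le j\le s).\tag{2.1}$$
For a signed measure or a function $\nu$, let $\|\nu\|_{h,*}$ be the norm of the functional on $(H,\|\cdot\|_h)$ given by integration against $\nu$. It is nonincreasing in $h$, and for functions it is at most $\|\nu\|_2$.

The stationarity condition for (1.1) is
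$$\langle u_h,\eta\rangle_h=Q(\eta/u_h),\qquad\eta\in H.\tag{2.2}$$
Taking $\eta=\psi u_h$, with $\psi$ bounded and having bounded derivatives, gives
$$Q\psi=\int\psi u_h^2+\Phi_h(u_h,\psi u_h).\tag{2.3}$$
In particular $\|u_h\|_h=1$, which is (1.2). Note also that $d(f_h,f)\le2\|u_h-v\|_2\le4$.

**LEMMA 2.1.** *For $h<h'$,*
$$(h/h')^{2s}\le\frac{\Psi(h')}{\Psi(h)}\le(h'/h)^{2s},\qquad \|u_h-u_{h'}\|_2^2\le2s\int_h^{h'}\Psi(t)\frac{dt}t.$$

**PROOF.** The argument is of a kind familiar in Tikhonov regularization. Put $\alpha=h^{2s}$, $\alpha'=h'^{2s}$, $a=|u_h|_s$ and $b=|u_{h'}|_s$. Subtract the two equations (2.2) with $\eta=u_h-u_{h'}$. The right side is nonpositive, so the Cauchy–Schwarz inequality gives $(a-b)(\alpha a-\alpha'b)\le0$. Thus $b\le a\le b\alpha'/\alpha$, which is the first assertion.

Let $M(\alpha)$ be the maximum in (1.1). It is a supremum of affine functions of $\alpha$, hence convex, and it has subgradient $-\Psi(h)/\alpha$. The objective for $\alpha$, evaluated at $u_{h'}$, is at least $M(\alpha')$. By strong concavity it is at most $M(\alpha)-\|u_h-u_{h'}\|_2^2$. Integrating the subgradient gives the second assertion. □

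The next lemma extends Lemma 3.1 of Klonias (1984), which corresponds to $w=v$ and $g=1/v$.

**LEMMA 2.2.** *For $0\le w\in H$ and any function $g\ge0$ on the support of $Q$,*
$$\|u_h-w\|_h^2\le2Q(1-\sqrt{gw})^2+\{\|gQ-w\|_{h,*}+\Phi_h(w)^{1/2}\}^2.$$
*Moreover $\Psi(h)\le2\Phi_h(w)+2\|u_h-w\|_h^2$.*

**PROOF.** By (2.2) and the inequality $w/u_h+gu_h\ge2\sqrt{gw}$,
$$\langle u_h,u_h-w\rangle_h=Q(1-w/u_h)\le Q(1-\sqrt{gw})^2+Q\{g(u_h-w)\}.$$
Subtract $\langle w,u_h-w\rangle_h$, and use that $x^2\le a+bx$ implies $x^2\le2a+b^2$. The last assertion follows from (1.2). □

For a half-open cube $J$ of side $h$, let $J^*$ be the concentric open cube of side $3h$, and put
$$b_J^2=h^{2s}\int_{J^*}|\nabla^su_h|^2.$$
Summing over a grid gives $\sum_Jb_J^2=3^p\Psi(h)$. For $\psi\in C_c^\infty((-1,2)^p)$, let $\psi_J$ be its image under the translation and dilation taking $[0,1)^p$ to $J$.

**LEMMA 2.3.** *If $\psi\not\equiv0$, then*
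$$Q(J)\le C_\psi(Q\psi_J^2+b_J^2).\tag{2.4}$$
*If in addition $\psi$ is orthogonal to all polynomials of degree at most $2s-2$, then*
$$(Q\psi_J)^2\le C_\psi(Q\psi_J^2+b_J^2)\,b_J^2.\tag{2.5}$$

**PROOF.** By rescaling we may take $h=1$ and $J=[0,1)^p$. Write $u=u_h$, $b=b_J$ and $a^2=\int_{J^*}u^2+b^2$. By Poincaré's inequality there is a polynomial $\pi$ of degree less than $s$ such that $u-\pi$ has Sobolev norm of order $s$ at most $Cb$ on $J^*$. The same norm of $u$ is then at most $Ca$. Hence (2.3) gives, for every $\varphi\in C_c^\infty(J^*)$,
$$\Big|Q\varphi-\int\varphi\pi^2\Big|\le C_\varphi ab.\tag{2.6}$$
A choice $\varphi\ge1_J$ shows that $Q(J)\le Ca^2$. Equivalence of norms on polynomials of bounded degree, followed by (2.6) with $\varphi=\psi^2$, gives
$$a^2\le C_\psi\Big(\int\psi^2\pi^2+b^2\Big)\le C_\psi(Q\psi^2+ab+b^2).$$
Thus $a^2\le C_\psi(Q\psi^2+b^2)$, and (2.4) follows. For (2.5) take $\varphi=\psi$ in (2.6). □

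In particular, suppose that the grid of side $h$ is refined by an integer factor $m\ge1$, and that the interior of one of the small cubes lies in $J^*$ and has no atom. Choosing $\psi_J$ supported there, we obtain
$$Q(J)\le C_m\,b_J^2.\tag{2.7}$$

**LEMMA 2.4.** *Let $\psi_t(x)$ be $\sin(x_1/t)$ or $\cos(x_1/t)$. Then*
$$\Big|\int\psi_tu_h^2\Big|\le C(t/h)^s\Psi(h)^{1/2},\qquad|Q\psi_h|\le C\Psi(h)^{1/2}.\tag{2.8}$$
*If $Q\{|x|\le\rho\}\ge3/4$, then for all $h$*
$$\Psi(h)\ge c\min(1,h/\rho)^{2s}.\tag{2.9}$$

**PROOF.** By the Leibniz rule and interpolation, $\|\partial_1^s(u^2)\|_1\le2^s\|u\|_2|u|_s$. Integration by parts gives the first bound. The second follows from the first and (2.3), since $\Phi_h(\psi_hu_h)\le C$ by (2.1). If $h\ge2\rho$, then $Q\cos(x_1/h)\ge2/5$, so $\Psi(h)\ge c$. For smaller $h$ use Lemma 2.1. □

## 3. Preliminary lemmas.

We return to $Q=F_n$. Define
$$B(h)=\inf_{0\le w\in H}\{\|v-w\|_2^2+\Phi_h(w)\},\qquad U(h)=\int\min\{f,(nh^p)^{-1}\},$$
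and put $r(h)=B(h)+U(h)+n^{-1}$. The bias term $B$ is nondecreasing and $B(0+)=0$. The variance term $U$ is continuous and nonincreasing, $U(0+)=1$, and $U(h)\to0$ as $nh^p\to\infty$. None of this requires a condition on $f$.

The following lower bound is the main step of the paper.

**LEMMA 3.1.** *For every density, every $n$ and every $h_0>0$,*
$$P\Big\{\inf_{h\le h_0}\Psi(h)<cU(h_0)\Big\}\le C\exp\{-cnU(h_0)\}.$$

**PROOF.** By Lemma 2.1 and the monotonicity of $U$, we may restrict $h$ and $h_0$ to integer powers of 2. Let $N(h)$ be the number of occupied dyadic cubes of side $h$. We first show that for $y\ge1$,
$$P\{n\Psi(h)<cN(h)\text{ for some }h\text{ with }N(h)\ge y\}\le Ce^{-cy}.\tag{3.1}$$

Call $h$ a *branching scale* if $N(h)>\frac32N(2h)$. If $h$ is not a branching scale, at least $2N(2h)-N(h)\ge N(h)/3$ cubes of side $2h$ have exactly one occupied child $J$. By (2.7) each such child has $b_J^2\ge c/n$. So $n\Psi(h)\ge cN(h)$ always holds at these scales.

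For the branching scales, fix a nonzero $\psi\in C_c^\infty((0,1)^p)$ with $|\psi|\le1$ that is orthogonal to the polynomials of degree at most $2s-2$. Fix $h$, and condition on the cube of side $h$ to which each observation belongs. This determines $N(h)$ and $N(2h)$.

In a cube $J$ with $m\ge1$ observations, the values $Y_i=\psi_J(X_i)$ are conditionally independent and identically distributed. Let $T$ be their sum. Put $\gamma=1/(4C_\psi)$ and
$$E_J=\Big\{\sum Y_i^2<2\gamma m\Big\}\cup\{T^2\ge\gamma m/2\}.$$
If $nb_J^2\le\varepsilon$, then (2.4) and (2.5) give
$$m\le C_\psi\Big(\sum Y_i^2+\varepsilon\Big),\qquad T^2\le C_\psi(m+\varepsilon)\varepsilon.$$
For a sufficiently small constant $\varepsilon$ these exclude $E_J$. Thus $E_J$ implies $nb_J^2>\varepsilon$.

We claim that $E_J$ has conditional probability at least $c$. If $EY_1^2\le\gamma$, this follows from Markov's inequality. Otherwise $ET^2\ge mEY_1^2\ge\gamma m$, and
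$$ET^4\le8(ET)^4+Cm^2\le C(ET^2)^2,$$
so the claim follows from the Paley–Zygmund inequality.

The events $E_J$ are conditionally independent. By Hoeffding's inequality, $n\Psi(h)\ge cN(h)$ except with conditional probability $e^{-cN(h)}$. The probability in (3.1) is therefore at most
$$E\sum_h1\{h\text{ is branching},\ N(h)\ge y\}\,e^{-cN(h)}.$$
From one branching scale to the next smaller one, $N$ grows by a factor greater than $3/2$. The sum is thus at most $\sum_{j\ge0}\exp\{-c(3/2)^jy\}$, which proves (3.1).

Finally,
$$EN(h_0)\ge(1-e^{-1})\sum_J\min\{nF(J),1\}\ge nU(h_0)/2.$$
Occupancy indicators are negatively associated, so the Chernoff bound $P\{N\le EN/2\}\le e^{-EN/8}$ applies (Dubhashi and Ranjan, 1998). Since $N(h)\ge N(h_0)$ for $h\le h_0$, we conclude from (3.1) with $y=nU(h_0)/4$. If this $y$ is less than one, the lemma is trivial. □

For the upper bound we use the reproducing kernel, which gives
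$$E\|g(F_n-F)\|_{h,*}^2\le k(0)\,Fg^2/(nh^p).\tag{3.2}$$
We also use Talagrand's inequality, in the following form implied by Bousquet (2002). Let $Y=\sup_\varphi(F_n-F)\varphi$ over a countable class with $|\varphi|\le b$ and $F\varphi^2\le\sigma^2$. Then $Y\le C(EY+\sigma\sqrt{y/n}+by/n)$ with probability at least $1-e^{-y}$.

**LEMMA 3.2.** *Let $h_0\le h_1$ and $r\ge B(h_1)+U(h_0)+n^{-1}$, and put*
$$Z=\sup_{h_0\le h\le h_1}\{\|u_h-v\|_2^2+\Psi(h)\}.$$
*Then $P\{Z>Cx^2r\}\le2\exp(-x\sqrt{nr})$ for $x\ge1$. In particular $EZ^2\le Cr^2$.*

**PROOF.** Choose $w\ge0$ with $\|v-w\|_2^2+\Phi_{h_1}(w)\le B(h_1)+n^{-1}$. Let $G=\{f\ge(nh_0^p)^{-1}\}$, so that $U(h_0)=F(G^c)+|G|/(nh_0^p)$. We apply Lemma 2.2 with $g=1_G/\max(v,w)$.

The function $(1-\sqrt{gw})^2$ takes values in $[0,1]$. Its mean is at most $F(1-gw)^2\le\|v-w\|_2^2+F(G^c)\le r$. So its empirical mean is at most $C(r+y/n)$ with probability at least $1-e^{-y}$.

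On $G$ we have $|gf-v|\le|v-w|$. Hence $\|gf-w\|_2\le2\sqrt r$, and for $h\ge h_0$,
$$\|gF_n-w\|_{h,*}\le2\sqrt r+\|g(F_n-F)\|_{h_0,*}.$$
The last term has mean at most $C\sqrt r$ by (3.2). If $\|\eta\|_{h_0}\le1$, then $|g\eta|\le\sqrt{k(0)n}$ and $F(g\eta)^2\le1$. For $y\ge1$, Talagrand's inequality therefore bounds this term by $C(\sqrt r+y/\sqrt n)$ with probability at least $1-e^{-y}$. Take $y=x\sqrt{nr}$. □

Together the two lemmas show that any error due to undersmoothing is visible in $\lambda$.

**PROPOSITION 3.1.** *There is $A_0=A_0(s,p)$ such that, for every density, every $n$ and every $h_0$,*
$$E\sup_{h\le h_0}\{\|u_h-v\|_2^2-A_0\Psi(h)\}_+\le Cr(h_0).$$

**PROOF.** Write $r=r(h_0)$. Since $\|u_h-v\|_2^2\le4$, we may assume $2r<1$. Let $m$ be the largest integer with $2^mr<1$. Choose $h_0>h_1>\dots>h_m$ with $U(h_j)=2^jr$ for $1\le j\le m$. Put $I_j=[h_{j+1},h_j]$ for $j<m$ and $I_m=(0,h_m]$. Let $Z_j$ be the supremum of $\|u_h-v\|_2^2$ on $I_j$. Then
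$$EZ_j^2\le C(2^jr)^2,\qquad P\{Z_j>C2^jr\}\le2\exp(-2^{j/2}).$$
For $j<m$ this follows from Lemma 3.2, and for $j=m$ from $Z_m\le4$.

For $j\ge1$, Lemma 3.1 gives $\Psi\ge c2^jr$ on $I_j$, except with probability $C\exp(-c2^j)$. If $A_0$ is large enough, the interval $I_j$ therefore contributes nothing outside an event of probability $C\exp(-c2^{j/2})$. By the Cauchy–Schwarz inequality the expectation is at most
$$EZ_0+C\sum_{j\ge1}2^jr\exp(-c2^{j/2})\le Cr.\qquad\square$$

## 4. On the consistency and rates of the data based estimator.

We begin with a result that needs no assumption on $f$.

**THEOREM 4.1.** *For every density $f$ on $\mathbb R^p$, $d(f_{\hat h},f)\to0$ a.s. This remains true if the observations are first rounded to the lattice $\gamma_n\mathbb Z^p$, for any sequence $\gamma_n\to0$.*

*Both conclusions hold in probability for dependent observations with common law $F$, provided that $\operatorname{Var}F_n(J)\le\Gamma F(J)/n$ for some constant $\Gamma$, all $n$ and all cubes $J$.*

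**PROOF.** Let $Q_n$ be the empirical measure of the data as recorded, with $\gamma_n=0$ if there is no rounding. Put $\delta_n=\max(\gamma_n,n^{-1/p})$. Every bounded set contains $O(\delta_n^{-p})$ atoms of $Q_n$.

For an integer $M$ let $\Delta_n(M)=\sum_J|Q_n(J)-F(J)|$, the sum being over the grid of side $\sigma=M\delta_n$. For large $n$, a ball $K$ meets at most $C_KnM^{-p}$ of these cubes. Without rounding, the Cauchy–Schwarz inequality gives $E\Delta_n(M)\le2F(K^c)+C_{K,\Gamma}M^{-p/2}$. Rounding changes the cube of an observation only if it lies within $\gamma_n$ of a face, and such points of $K$ have volume at most $C_K/M$. Hence
$$\lim_{M\to\infty}\limsup_nE\Delta_n(M)=0.\tag{4.1}$$
In the independent case, the bounded differences inequality also gives $\Delta_n(M)-E\Delta_n(M)\to0$ a.s.

Fix $\varepsilon\in(0,1/4)$ and $M$. We shall find nonrandom $h_0,c_*>0$ and $n_0$ such that, for $n\ge n_0$ and on the event $\Delta_n(M)\le\varepsilon^2$,
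$$\|u_h-v\|_2^2+\Psi(h)\le C\varepsilon^2\quad\text{for }h\in I_n=[\sigma/\varepsilon,h_0],\tag{4.2}$$
$$\Psi(h)\ge c_*\quad\text{for }h\notin I_n.\tag{4.3}$$
This suffices. Indeed, apply (4.2) to a second pair $(\varepsilon',M')$ with $C\varepsilon'^2<c_*/2$. On the intersection of the two events, $\hat h\in I_n$ for large $n$, and so $d(f_{\hat h},f)\le C\varepsilon$. By (4.1) we can choose $M$, and then $M'$, so that this intersection has probability as close to one as desired. In the independent case we can make it occur eventually a.s.

*Proof of (4.2).* Choose $0\le w\in C_c^\infty$ with $\|w-v\|_2\le\varepsilon$, and $h_0$ with $\Phi_{h_0}(w)\le\varepsilon^2$. On each occupied cube $J$ of side $\sigma$, put $g=\int_Jw/Q_n(J)$.

The sequences $Q_n(J)^{1/2}$ and $\|w1_J\|_2$ are both within $\varepsilon$ of $F(J)^{1/2}$ in $\ell_2$. Therefore the $L_2$ norm of $w$ on the empty cubes is at most $2\varepsilon$. On an occupied cube, both $\{Q_n(J)gw(x)\}^{1/2}$ and $\|w1_J\|_2$ lie between $\sigma^{p/2}\inf_Jw$ and $\sigma^{p/2}\sup_Jw$. It follows that $Q_n(1-\sqrt{gw})^2\le(2\varepsilon+o(1))^2$.

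The Sobolev and Poincaré inequalities on each cube give, for $h\ge\sigma/\varepsilon$,
$$\sum_J\sigma^p(\operatorname{osc}_J\eta)^2\le C\sum_{j=1}^s\sigma^{2j}|\eta|_j^2\le C\varepsilon^2\|\eta\|_h^2.$$
The measures $gQ_n$ and $w\,dx$ have equal mass on each occupied cube. Hence
$$\Big|Q_n(g\eta)-\int w\eta\Big|\le\sum_J\operatorname{osc}_J\eta\int_Jw+2\varepsilon\|\eta\|_2\le C\varepsilon\|\eta\|_h,$$
and Lemma 2.2 gives (4.2).

*Proof of (4.3).* There is a fixed ball $K$ with $Q_n(K)\ge3/4$ on our event, so (2.9) deals with $h>h_0$.

Call a cube of side $\sigma$ that meets $K$ *crowded* if more than $m$ atoms lie within distance $\sqrt p\,\sigma/\varepsilon$ of it. By the bound on the number of atoms, the crowded cubes have total volume $O(1/m)$, uniformly in large $n$. Fix $m$ so that their $F$-mass is at most $1/8$. Their $Q_n$-mass is then at most $1/4$.

It follows that for every $h<\sigma/\varepsilon$, at least half the mass of $Q_n$ lies in cubes of side $h$ that contain at most $m$ atoms. When such a cube is cut into $(m+1)^p$ equal cubes, one of them is empty. Summing (2.7) gives $\Psi(h)\ge c_m$. □

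**REMARK 4.1.** The variance condition holds for a stationary reversible Markov chain with a spectral gap. Thus the ties in Metropolis output of this kind do not destroy consistency.

We turn to rates. For $0<\beta\le s$ and $0<\tau\le\infty$, let $\mathcal F(\beta,\tau,L)$ consist of the densities with
$$B(h)\le Lh^{2\beta}\quad\text{for all }h,\qquad(E|X_1|^\tau)^{1/\tau}\le L.$$
For $\tau=\infty$ the second condition means $|X_1|\le L$ a.s. For $\beta=s$ the first is equivalent to $|v|_s^2\le L$. For $\beta<\min(2,s)$ it follows, with a suitable $L$, from the Nikol'skii condition $\|v(\cdot+y)-2v+v(\cdot-y)\|_2=O(|y|^\beta)$, by convolution with a smooth, compactly supported symmetric density. For the remaining $\beta$, nonnegativity of the approximants is part of the assumption. Put
$$\epsilon_n=n^{-2\beta/(2\beta+p+2\beta p/\tau)}.$$
For $\tau=\infty$ this is the classical rate; for Hellinger rates under tail conditions see Sart (2024). Let $B_0$ be defined as $B$, without the restriction $w\ge0$.

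**THEOREM 4.2.** *Let $\mathcal F=\mathcal F(\beta,\tau,L)$, and let constants depend also on $\beta,\tau,L$.*

(i) *For all $n$,*
$$\sup_{f\in\mathcal F}E\,d^2(f_{\hat h},f)\le C\epsilon_n^{2\beta/(\beta+s)}.$$

(ii) *On the subclass where $B_0(h)\ge L^{-1}h^{2\beta}$ for all $h\le1$, the bound improves to $C\epsilon_n$.*

(iii) *Let $L\ge L_0(s,p,\beta,\tau)$. For large $n$, every estimator has maximal risk at least $c\epsilon_n$ on $\mathcal F$. If $\beta<s$, there is a sequence of densities in $\mathcal F$ under which $d^2(f_{\hat h},f)\ge c\epsilon_n^{2\beta/(\beta+s)}$ with probability tending to one. Hence the order in* (i) *is exact.*

**PROOF.** Put $h_n=\epsilon_n^{1/(2\beta)}$ and $\rho_n=\epsilon_n^{-1/\tau}$, so that $\rho_n^p/(nh_n^p)=\epsilon_n$. Splitting the integral at $|x|=L\rho_n$ gives $U(h_n)\le C\epsilon_n$. Thus $r(h)\le Ch^{2\beta}$ for $h\ge h_n$.

Write $\hat\Psi=\Psi(\hat h)$. By (1.3) and Lemma 3.2, $E\hat\Psi^2\le C\epsilon_n^2$. By Proposition 3.1, the event $\hat h\le h_n$ contributes at most $C\epsilon_n$ to the risk. A ball of radius $C$ has $F_n$-mass at least $3/4$, except with probability $e^{-cn}$. By (2.9) and Chebyshev's inequality, outside an event of probability $C\epsilon_n^2$ we have
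$$\hat h\le1,\qquad\hat h^{2s}\le C\hat\Psi.\tag{4.4}$$
Since the loss is bounded, in (i) and (ii) we may assume (4.4) and $\hat h>h_n$.

*Part* (i). Let $\ell=\epsilon_n^{1/(\beta+s)}\ge h_n$. For $t\le\hat h$, Lemma 2.1 and (4.4) give $\Psi(t)\le C\hat\Psi^2t^{-2s}$. Hence
$$\|u_{\hat h}-u_{h_n}\|_2^2\le2s\int_{h_n}^{\ell}\Psi(t)\frac{dt}t+C\hat\Psi^2\ell^{-2s}.$$
By Lemma 3.2 the right side has mean at most $C(\ell^{2\beta}+\epsilon_n^2\ell^{-2s})\le C\ell^{2\beta}$. Also $E\|u_{h_n}-v\|_2^2\le C\epsilon_n$, and (i) follows.

*Part* (ii). Apply Lemma 3.2 on the intervals $[2^jh_n,2^{j+1}h_n]$, $j\ge0$. Outside an event of probability $O(1/n)$, we obtain $\|u_t-v\|_2^2\le C_1t^{2\beta}$ for all $t\ge h_n$. For $\theta\in(0,1)$ and $h_n/\theta\le h\le1$, Lemma 2.1 then yields
$$L^{-1}h^{2\beta}\le\|u_h-v\|_2^2+\Psi(h)\le2C_1(\theta h)^{2\beta}+3\theta^{-2s}\Psi(h).$$
With $\theta$ a small constant this gives $h^{2\beta}\le C\Psi(h)$. Therefore $\|u_{\hat h}-v\|_2^2\le C_1\hat h^{2\beta}\le C(\epsilon_n+\hat\Psi)$.

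*Part* (iii). Take nonnegative, even, smooth functions $w_0,w_1$ of unit $L_2$ norm, supported in $\{|x|<1\}$ and $\{1<|x|<2\}$ respectively. Let $w_1$ be a positive constant on some cube. Put
$$w=(1-\epsilon_n)^{1/2}w_0+\epsilon_n^{1/2}\rho_n^{-p/2}w_1(\cdot/\rho_n).$$
Every derivative of $w$ is bounded in $L_2$ uniformly in $n$. Any density at most $Cw^2$ satisfies the moment condition if $L$ is large.

The minimax bound is standard. There are of order $n\epsilon_n$ cubes $J$ of side $h_n$ on which $w^2$ is a constant of order $(nh_n^p)^{-1}$. With $\psi$ as in Lemma 3.1 and a small constant $c$, consider the roots proportional to $w(1+c\sum_J\pm\psi_J)$. The normalizing factor does not depend on the signs. These roots satisfy $B(h)\le Ch^{2\beta}$: use the root itself as approximant for $h<h_n$, use $w$ for $h_n\le h\le1$, and use $0$ for $h>1$. Changing one sign moves the density by a squared Hellinger distance of order $c^2/n$. Assouad's lemma gives the bound $c\epsilon_n$.

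Now let $\beta<s$. For a small constant $\theta$, to be chosen, put
$$\ell=(\theta\epsilon_n)^{1/(\beta+s)},\qquad\ell_j=2^{-j}\ell,\qquad W(x)=\sum_{j\ge0}\ell_j^\beta\sin(x_1/\ell_j),\qquad f=w^2(1+W).$$
For large $n$ we have $|W|\le1/2$, and $f$ is a density because $W$ is odd.

To check its smoothness, let $h\le1$ and let $W_h$ be the sum over $\ell_j\ge h$. Then $\|W-W_h\|_\infty\le Ch^\beta$, and $\|\partial_1^iW_h\|_\infty\le Ch^{-i(1-\beta/s)}$ for $1\le i\le s$. By the chain rule, the approximant $w(1+W_h)^{1/2}$ gives $B(h)\le Ch^{2\beta}$. So $f\in\mathcal F$ when $L$ is large.

We first bound $\Psi$ from below on $(0,\ell]$. The Fourier transform of $w^2$ decays faster than any power, uniformly in $n$. Hence, uniformly in $j$,
$$F\sin(x_1/\ell_j)=\ell_j^\beta\{1/2+o(1)\}.\tag{4.5}$$
By Chebyshev's inequality, $F_n\sin(x_1/\ell_j)\ge\ell_j^\beta/4$ for all $\ell_j\ge h_n$, except with probability $O(1/(n\epsilon_n))$. Then (2.8) and Lemma 2.1 give $\Psi\ge c\epsilon_n$ on $[h_n,\ell]$. The outer part of $w$ ensures $U(h_n)\ge c\epsilon_n$, so Lemma 3.1 gives the same bound on $(0,h_n]$. With probability tending to one, therefore,
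$$\inf_{h\le\ell}\Psi(h)\ge c_*\epsilon_n,\tag{4.6}$$
where $c_*$ does not depend on $\theta$.

Next we find a smaller value at $h=(\theta\epsilon_n)^{1/(2s)}$. Lemma 2.2 with $g=1/w$ gives
$$\Psi(h)\le C\{\Phi_h(w)+\|wW\|_{h,*}^2+\|(F_n-F)/w\|_{h,*}^2\}.$$
The first term is at most $C\theta\epsilon_n$. Integration by parts gives $\|w\sin(x_1/\ell_j)\|_{h,*}\le C(\ell_j/h)^s$, so the second is at most $C\ell^{2\beta+2s}h^{-2s}=C\theta\epsilon_n$. By (3.2) the third has mean at most $C\rho_n^p/(nh^p)=o(\epsilon_n)$.

Fix $\theta$ small enough. In view of (4.6), with probability tending to one $\hat\Psi<c_*\epsilon_n$ and $\hat h>\ell$. Then (2.8) gives
$$\Big|\int f_{\hat h}\sin(x_1/\ell)\Big|\le C\epsilon_n^{1/2}=o(\ell^\beta).$$
Comparison with (4.5) shows that $2d(f_{\hat h},f)\ge\|f_{\hat h}-f\|_1\ge\ell^\beta/4$. □

**REMARK 4.2.** The condition in (ii) is a self-similarity condition, of the kind used for confidence bands by Giné and Nickl (2010). The uniform and exponential densities satisfy it with $\beta=1/2$.

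## 5. The asymptotic bandwidth and an estimate of the loss.

Define
$$c_0=(2\pi)^{-p}\int\frac{d\omega}{(2+|\omega|^{2s})^2},\qquad c_1=(2\pi)^{-p}\int\frac{|\omega|^{2s}\,d\omega}{(2+|\omega|^{2s})^2}.$$
Integrating the divergence of $\omega/(2+|\omega|^{2s})$ gives $p(2c_0+c_1)=2sc_1$. Thus $c_0/c_1=(2s-p)/(2p)$.

**THEOREM 5.1.** *Suppose that $v\in H$ and that $S=\{v>0\}$ has finite volume $|S|$. Then, in probability,*
$$n^{1/(2s+p)}\hat h\to\Big(\frac{p\,c_1|S|}{2s\,|v|_s^2}\Big)^{1/(2s+p)},\qquad\frac{d^2(f_{\hat h},f)}{1-\lambda(\hat h)/n}\to\frac{s(2s-p)}{p(2s+p)}.$$

For $p=1$ the second limit is $1/3$ when $s=1$ and $6/5$ when $s=2$.

**PROOF.** Put $h_n=n^{-1/(2s+p)}$. We first show that for fixed $t>0$ and $h=th_n$, in probability,
$$h_n^{-2s}\Psi(h)\to t^{2s}|v|_s^2+c_1|S|t^{-p},\qquad h_n^{-2s}d^2(f_h,f)\to c_0|S|t^{-p}.\tag{5.1}$$

Write $e=(nh^p)^{-1}=t^{-p}h_n^{2s}$ and $\delta=u_h-v$. Lemma 2.2 with $w=v$ and $g=1/v$, together with (3.2), gives $\|\delta\|_h=O_p(e^{1/2})$. Since $2s>p$, (2.1) gives $\|\delta\|_\infty=o_p(1)$. By dominated convergence,
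$$\sup_{\|\eta\|_h\le1}\Phi_h(v,\eta)^2=(2\pi)^{-p}\int\frac{|h\omega|^{4s}}{1+|h\omega|^{2s}}|\tilde v|^2\,d\omega=o(e).\tag{5.2}$$

Put $[\zeta,\eta]=\langle\zeta,\eta\rangle_h+\int\zeta\eta$. For bounded $\chi$ define $\zeta_\chi\in H$ by
$$[\zeta_\chi,\eta]=(F_n-F)(\chi\eta/v),\qquad\eta\in H,$$
and write $\zeta=\zeta_1$. Fix $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$. By (3.2), $\|\zeta\|_h=O_p(e^{1/2})$ and
$$E\|\zeta-\zeta_\chi\|_h^2\le Ce\int_S(1-\chi)^2.\tag{5.3}$$
The Leibniz rule and (2.1) give $|[\chi\zeta,\eta]-[\zeta,\chi\eta]|\le C_\chi h\|\zeta\|_h\|\eta\|_h$. Hence $\|\chi\zeta-\zeta_\chi\|_h=o_p(e^{1/2})$.

Equation (2.2) can be written as
$$\langle\delta,\eta\rangle_h+F_n\frac{\delta\eta}{u_hv}=[\zeta,\eta]-\Phi_h(v,\eta).$$
Take $\eta=\delta-\chi\zeta$ and discard the nonnegative term $F_n\{\eta^2/(u_hv)\}$. This gives
$$\|\eta\|_h^2\le[\zeta-\chi\zeta,\eta]-\Phi_h(v,\eta)+\Big(\int\chi\zeta\eta-F_n\frac{\chi\zeta\eta}{u_hv}\Big).\tag{5.4}$$

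The bilinear form $(\eta_1,\eta_2)\mapsto(F_n-F)(\chi\eta_1\eta_2/v^2)$ has expected squared Hilbert–Schmidt norm at most $C_\chi/(nh^{2p})$, which tends to zero. Also $v/u_h\to1$ in probability, uniformly on the support of $\chi$. With the Cauchy–Schwarz inequality, these facts show that the last term of (5.4) is $o_p(1)\|\zeta\|_h\|\eta\|_h$. Therefore
$$\|\delta-\chi\zeta\|_h\le2\|\zeta-\zeta_\chi\|_h+o_p(e^{1/2}),\tag{5.5}$$
and the same bound holds for $\|\delta-\zeta_\chi\|_h$.

The Fourier transform of $\zeta_\chi$ is $(2+|h\omega|^{2s})^{-1}(F_n-F)\{\chi\exp(-i\omega\cdot x)/v\}$. Hence
$$E\|\zeta_\chi\|_2^2=c_0e\int\chi^2+O(n^{-1}),\qquad E\Phi_h(\zeta_\chi)=c_1e\int\chi^2+O(n^{-1}).$$
Each of these two quadratic forms is the squared norm of an average of independent centered vectors in a Hilbert space. The vectors have squared norm $O(h^{-p})$ and covariance operator of norm $O(1)$. The variances are therefore $O(n^{-3}h^{-2p}+n^{-2}h^{-p})=o(e^2)$.

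Let $\chi$ approach $1_S$ in $L_2$. By (5.3) and (5.5), $\|\delta\|_2^2/e\to c_0|S|$ and $\Phi_h(\delta)/e\to c_1|S|$ in probability. Expanding $\Psi(h)=\Phi_h(v+\delta)$ and using (5.2) gives the first limit in (5.1).

For the second, normalization moves $u_h$ by only $O_p(e)$ in $L_2$. Once $u_h>0$ on the support of $\chi$, replacing $u_h$ by $|u_h|$ changes its squared distance from $v$ by at most $\int_{\{\chi=0\}}\delta^2\le\|\delta-\chi\zeta\|_2^2$. This is controlled by (5.3) and (5.5), and (5.1) follows.

By Lemma 2.1 both limits in (5.1) are uniform on compact subsets of $(0,\infty)$. Since $h_n^{-2s}U(th_n)\to|S|t^{-p}$, Lemma 3.1 excludes small values of $\hat h/h_n$. Large values are excluded by (2.9). Thus $\hat h/h_n$ converges in probability to the unique minimizer $t_0$ of the first limit in (5.1), which is the stated constant. The minimum equals $\{1+p/(2s)\}c_1|S|t_0^{-p}$, and the ratio of the two limits at $t_0$ is as asserted. □

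**REMARK 5.1.** Under these assumptions the loss has the exact order $n^{-2s/(2s+p)}$, however smooth $f$ is. The rule makes no use of smoothness beyond the order of the penalty.

## 6. A safeguarded choice of the smoothing parameter.

In the example of Theorem 4.2(iii), the rule passes over a feature that the data resolve and settles at a larger bandwidth that erases it. The estimate then moves much farther than the stochastic error at the smaller bandwidth would explain. By Proposition 3.1, this can be detected with $\Psi$ as the measure of that error. Following the comparison scheme of Goldenshluger and Lepski (2011), put
$$\Lambda(h)=\Psi(h)+\sup_{t\le h}\{\|u_h-u_t\|_2^2-A\Psi(t)\}_+.$$
Let $\check h$ be a measurable bandwidth that minimizes $\Lambda$ over $(0,\infty)$ to within $1/n$.

**THEOREM 6.1.** *Let $A\ge\max(1,2A_0)$, with $A_0$ as in Proposition 3.1. For every density $f$ on $\mathbb R^p$ and every $n$,*
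$$E\,d^2(f_{\check h},f)\le CA\inf_{h>0}\Big\{B(h)+\int\min\Big(f,\frac1{nh^p}\Big)+\frac1n\Big\},$$
*where $C$ depends only on $s$ and $p$. In particular, for fixed $A$ the risk tends to zero for every density, and the maximal risk is $O(\epsilon_n)$ on every class $\mathcal F(\beta,\tau,L)$ with $0<\beta\le s$ and $0<\tau\le\infty$.*

**PROOF.** By the definition of $\Lambda$, any two bandwidths satisfy $\|u_h-u_{h'}\|_2^2\le A\{\Lambda(h)+\Lambda(h')\}$. For fixed $h$ it follows that
$$\|u_{\check h}-v\|_2^2\le2\|u_h-v\|_2^2+2A\{2\Lambda(h)+n^{-1}\}.$$
Since $A\ge2A_0$,
$$\Lambda(h)\le\Psi(h)+2\|u_h-v\|_2^2+2\sup_{t\le h}\{\|u_t-v\|_2^2-A_0\Psi(t)\}_+.$$
Lemma 3.2 and Proposition 3.1 bound the mean of each term by $Cr(h)$. Taking the infimum over $h$ proves the inequality. The last assertions follow from $\inf_hr(h)\to0$ and from the bound $r(h_n)\le C\epsilon_n$ in the proof of Theorem 4.2. □

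**REMARK 6.1.** A bound of similar form could be obtained by combining Lemma 3.2 with the hold-out method of Birgé (2006) on a grid of bandwidths. Theorem 6.1 uses the whole sample and all bandwidths, and it takes the noise level from the multiplier. We have not computed a numerical value of $A_0$.

## REFERENCES

BAKUSHINSKII, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* **24** (4) 181–182.

BAUER, F. and REISS, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* **24** 055009.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

BIRGÉ, L., MAGALHÃES, N. and MASSART, P. (2015). A new V-fold type procedure based on robust tests. arXiv:1506.04692.

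BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

DEMONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

DEVROYE, L. (1989). On the non-consistency of the $L_2$-cross-validated kernel density estimate. *Statist. Probab. Lett.* **8** 425–433.

DEVROYE, L. and LUGOSI, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* **24** 2499–2512.

DUBHASHI, D. and RANJAN, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* **13** 99–124.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

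GINÉ, E. and NICKL, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

HANKE, M. and RAUS, T. (1996). A general heuristic for choosing the regularization parameter in ill-posed problems. *SIAM J. Sci. Comput.* **17** 956–972.

HOLY, T. E. (1997). Analysis of data from continuous probability distributions. *Phys. Rev. Lett.* **79** 3545–3548.

KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

KOZDOBA, M., PERETS, B. and MANNOR, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

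SART, M. (2024). About the optimal estimation of a density with infinite support under Hellinger loss. *Electron. J. Statist.* **18** 4526–4577.

SCHUSTER, E. F. and GREGORY, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface* 295–298. Springer, New York.

SILVERMAN, B. W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman and Hall, London.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.
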